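# A Compactness Proof that Confidence Restricts Partial Learning of Recursive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confident partial learner outputs exactly one hypothesis infinitely often on every function, and this hypothesis is correct on the functions to be learnt. Gao and Stephan proved that some behaviourally correctly learnable class of $\{0,1\}$-valued recursive functions has no such learner, even relative to an oracle, unless the oracle is high$_2$. This paper gives a simpler proof of the full result. A race between two computations replaces the movable markers, and a direct compactness argument replaces the Low Basis Theorem and the auxiliary PA-complete oracle. The same construction separates class consistent from confident partial learning, which previously took a second marker construction.

## 1 Introduction

In the model of Gold [6], a learner reads the values of a recursive function and has to settle on a programme for it. Bārzdiņš [1] asked only that almost all conjectures be correct, which gives *behaviourally correct learning*. Osherson, Stob and Weinstein [9] asked that one correct conjecture, and no other conjecture, recur infinitely often. This criterion, *partial learning*, is met by a single learner on all recursive functions, so it has mainly been studied under further constraints. Jain and Stephan [7] considered consistency. Gao, Stephan, Wu and Yamamoto [4] introduced confidence, and Gao, Stephan and Zilles [5] compared such constraints for the learning of r.e. sets.

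For functions, the subject was developed by Gao and Stephan [3]. Their paper has many results. The one taken here as its main theorem is the separation on which their lower bounds for confident learning of behaviourally correctly or consistently learnable classes rest:

> Some behaviourally correctly learnable class of recursive functions is not confidently partially learnable [3, Theorem 3]. The class can be chosen $\{0,1\}$-valued and such that only high$_2$ oracles permit to learn it confidently partially [3, Theorem 14].

Their proof is the only earlier one known to me. It builds partial-recursive functions in stages, using infinitely many movable markers and four cases at each stage, and analyses the limiting behaviour of the markers. It then applies the relativised Low Basis Theorem to obtain a PA-complete oracle, completes the partial functions with this oracle, and compares the learner's recurring conjecture with the completion.

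The proof in Section 4 needs none of these steps. Each value of the partial function is defined on its own, in such a way that any index of a total extension bounds the complement of a given r.e. set. Since only this bound is used, no particular extension has to be computed. It is enough to find a conjecture which recurs on *some* extension, and compactness provides one.

Section 5 shows that a different enumeration of the r.e. sets makes the same class also class consistently partially learnable. This gives [3, Theorem 20] without its separate marker construction. The method also yields [3, Theorem 21], which Gao and Stephan describe as their main result on essential class consistency: that criterion includes behaviourally correct learning. The original proof of this inclusion is already short, and the only saving there is a second pass which pads the conjectures with counters. The remaining results of [3] are neither used nor reproved.

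Several ideas are borrowed. From [3] come the use of total extensions of functions with cofinite domain, the learner which patches them, and the plan of reducing cofiniteness to the double jump of the oracle. The existence of reductions from cofiniteness to recursive extendibility is classical [12]. Shrinking a closed class by one condition at a time is the method behind the basis theorems of Jockusch and Soare [8]. Section 5 uses the true stages of Dekker [2] and the passage between behaviourally correct learning and prediction due to Podnieks [10].

## 2 Notation

Fix an acceptable numbering $\varphi_0,\varphi_1,\ldots$ of the partial-recursive functions. The set $W_d$ is the domain of $\varphi_d$, and $\varphi_{d,s}$ and $W_{d,s}$ are the approximations after $s$ steps. An arrow $\downarrow$ indicates convergence. $REC_{0,1}$ is the class of $\{0,1\}$-valued recursive functions. The string $f(0)\ldots f(t-1)$ is written $f{\restriction}t$, and $|\sigma|$ is the length of a string $\sigma$. Intervals are intervals of natural numbers. The pairing bijection $\langle i,j\rangle=\frac12(i+j)(i+j+1)+j$ satisfies $\langle i,j\rangle\ge i+j$.

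The halting problem is $\mathbb K$ and the jump of $A$ is $A'$. A set $A$ is *high$_2$* iff $\mathbb K''\le_T A''$; no recursive set is high$_2$. The following textbook facts are used [11, 12].

- The oracle $A''$ decides $\Sigma^0_2$ and $\Pi^0_2$ questions relative to $A$, uniformly.
- The set $\{d: W_d\text{ is cofinite}\}$ is Turing equivalent to $\mathbb K''$.
- The space $\{0,1\}^{\mathbb N}$ is compact. Thus a decreasing sequence of nonempty closed sets has a common member, and a binary tree has an infinite branch iff it has a string of every length.

## 3 Learnability

A *learner* is a total function from finite strings of natural numbers to natural numbers. It is recursive unless an oracle is mentioned. Its conjectures on a total function $f$ are its values on the strings $f{\restriction}t$.

**Definition 1.** Let $M$ be a learner and $\mathcal C$ a class of recursive functions.

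i. $M$ *behaviourally correctly* learns $\mathcal C$ iff, on each $f\in\mathcal C$, almost all its conjectures are indices of $f$ [1].

ii. $M$ *partially* learns $\mathcal C$ iff, on each $f\in\mathcal C$, exactly one conjecture occurs infinitely often, and this conjecture is an index of $f$ [9].

iii. A partial learner of $\mathcal C$ is *confident* iff exactly one conjecture occurs infinitely often on every total function, recursive or not [4].

iv. A partial learner $M$ of $\mathcal C$ is *class consistent* iff, for each $f\in\mathcal C$ and all $t$, the function $\varphi_{M(f\restriction t)}$ extends $f{\restriction}t$. It is *essentially class consistent* iff, for each $f\in\mathcal C$, this holds for almost all $t$ [3].

## 4 Confident partial learning

The following statement comprises Theorems 3 and 14 of [3].

**Theorem 2.** *There is a behaviourally correctly learnable class $\mathcal C\subseteq REC_{0,1}$ such that every oracle which computes a confident partial learner of $\mathcal C$ is high$_2$. In particular, $\mathcal C$ has no recursive confident partial learner.*

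**Proof.** *The class.* For each $d$, let the partial-recursive function $\psi_d$ begin with the values $0^d1$. On an input $x=\langle i,j\rangle>d$, search for the least $s$ such that
$$i+j\in W_{d,s}\quad\text{or}\quad\varphi_{i,s}(x)\downarrow .$$
If $s$ is found, let $\psi_d(x)=1$ when $\varphi_{i,s}(x)\downarrow=0$, and let $\psi_d(x)=0$ otherwise. Then
$$\text{if $\varphi_e$ is a total extension of $\psi_d$, then $W_d$ contains every $n>d+e$.}\tag{1}$$
Indeed, if such an $n$ were missing from $W_d$, the search at $x=\langle e,n-e\rangle>d$ would end with the convergence of $\varphi_e(x)$, giving $\psi_d(x)\ne\varphi_e(x)$.

Let $P_d$ be the nonempty set of all total $\{0,1\}$-valued extensions of $\psi_d$, and put
$$\mathcal C=\bigcup\{P_d: W_d\text{ is cofinite}\}.$$
Choose a one-one recursive function $h$ such that $\varphi_{h(d,\sigma)}(x)$ is $\sigma(x)$ for $x<|\sigma|$ and $\psi_d(x)$ for all other $x$. If $W_d$ is cofinite, then only finitely many pairs $(i,j)$ have $i+j\notin W_d$, so $\psi_d$ has cofinite domain. For each $f\in P_d$, the number $h(d,f{\restriction}t)$ is then an index of $f$ for almost all $t$. Hence $\mathcal C\subseteq REC_{0,1}$. As $d$ is the position of the first $1$ in $f$, these conjectures also give a behaviourally correct learner of $\mathcal C$.

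*Finding a recurring conjecture.* Let $N$ be an $A$-recursive confident partial learner of $\mathcal C$. Given $d$, start with $Q_0=P_d$. For $e=0,1,2,\ldots$ in turn, consider the sets
$$Q_{e,m}=\{f\in Q_e: N(f{\restriction}t)\ne e\text{ for all }t\ge m\}.$$
If one of them is nonempty, let $Q_{e+1}$ be the first such set and continue. Otherwise stop and put $e(d)=e$.

This procedure stops. If it did not, the nonempty closed sets $Q_0\supseteq Q_1\supseteq\ldots$ would have a common member. On that function $N$ would output every index only finitely often, contrary to confidence. When the procedure stops, $N$ outputs $e(d)$ infinitely often on every member of the nonempty set $Q_{e(d)}\subseteq P_d$.

The procedure is recursive in $A''$. Indeed, $Q_0$ is the set of infinite branches of the tree of binary strings $\sigma$ which contradict no value of $\psi_d$ computed within $|\sigma|$ steps. A tree for $Q_{e,m}$ arises from the tree for $Q_e$ by deleting all strings having a prefix $\tau$ with $|\tau|\ge m$ and $N(\tau)=e$. These trees are $A$-recursive, uniformly in $d$ and the bounds chosen. Each step asks whether, for some $m$, the tree for $Q_{e,m}$ has a string of every length. This is a $\Sigma^0_2$ question relative to $A$, so $A''$ answers it and finds the least such $m$ if there is one.

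*Deciding cofiniteness.* If $W_d$ is cofinite, then $P_d\subseteq\mathcal C$, so the recurring conjecture $e(d)$ is an index of a member of $P_d$. By (1), this gives the forward direction of
$$W_d\text{ is cofinite}\iff W_d\text{ contains every }n>d+e(d),$$
and the other direction is trivial. Once $e(d)$ is known, the right side is a $\Pi^0_2$ question. Thus $A''$ decides whether $W_d$ is cofinite, and $\mathbb K''\le_T A''$. ∎

## 5 Essentially class consistent partial learning

The behaviourally correct learner above copies all its data into its conjecture. To become a partial learner, it should copy only up to the last place at which its programme is not yet known to work. The next lemma describes how this place moves.

**Lemma 3.** *Let $G_0\subseteq G_1\subseteq\ldots$ have a cofinite union $G\subseteq\mathbb N$. Let $x_t\to\infty$, and suppose that $G\cap[0,x_t)\subseteq G_t$ for infinitely many $t$. Put*
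$$k^*=\min\{k:[k,\infty)\subseteq G\},\qquad k_t=\min\{k:[k,x_t)\subseteq G_t\}.$$
*Then $k_t\ge k^*$ for almost all $t$, and $k^*$ is the unique value which $k_t$ takes infinitely often.*

**Proof.** Either $k^*=0$ or $k^*-1\notin G$, so $k_t\ge k^*$ whenever $x_t\ge k^*$. Equality holds if in addition $G\cap[0,x_t)\subseteq G_t$. If $k>k^*$, then $k-1\in G_t$ for almost all $t$, and for these $t$ minimality gives $k_t\ne k$. ∎

The next statement gives Theorems 3, 14 and 20 of [3] with one class and one learner. In particular, essentially class consistent partial learnability does not imply confident partial learnability.

**Theorem 4.** *The class in Theorem 2 can be chosen to have a class consistent partial learner which is also behaviourally correct.*

**Proof.** As $\mathbb K''$ is $\Sigma^0_3$, the usual normal form [11] gives a recursive predicate $R$ such that $d\in\mathbb K''$ iff some $k$ satisfies $R(d,k,s)$ for infinitely many $s$. Let $r_d(s)$ be the least $k$ such that $k=s$ or $R(d,k,s)$ holds. Then $d\in\mathbb K''$ iff $\liminf_s r_d(s)<\infty$. Put
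$$V_{d,t}=\{n:\exists s\,[n<s\le t\wedge r_d(s)\le r_d(n)]\},\qquad V_d=\bigcup_t V_{d,t}.$$

- If $r_d(s)\to\infty$, then for each $m$ the last place where $r_d$ attains its minimum on $[m,\infty)$ lies outside $V_d$. So $V_d$ is coinfinite.
- If $\liminf_s r_d(s)=k<\infty$, choose $m$ such that $r_d(n)\ge k$ for all $n\ge m$. Each of the infinitely many $t$ with $r_d(t)=k$ satisfies $[m,t)\subseteq V_{d,t}$. So $V_d$ is cofinite, and $V_d\cap[0,t)\subseteq V_{d,t}$ for all sufficiently large such $t$.

Define $\psi_d$, $P_d$, $h$ and $\mathcal C$ as in Theorem 2, with $V_{d,s}$ and $V_d$ in place of $W_{d,s}$ and $W_d$. Since $\{d:V_d\text{ is cofinite}\}=\mathbb K''$, that proof applies unchanged.

It remains to give the learner. On an input $\sigma$ which does not begin with a string of the form $0^d1$, it conjectures an index of $\sigma0^\infty$. On an input $f{\restriction}t$ beginning with $0^d1$, it takes
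$$x_t=t,\qquad G_t=[0,d]\cup\{\langle i,j\rangle:i+j\in V_{d,t}\},$$
computes $k_t$ as in Lemma 3 and conjectures $h(d,f{\restriction}k_t)$.

Let $f\in P_d$ with $V_d$ cofinite. The function $\psi_d$ is defined and equal to $f$ on every $G_t$. Hence all conjectures are consistent, and those with $k_t\ge k^*$ are indices of $f$. The hypotheses of Lemma 3 follow from the second item above and $i+j\le\langle i,j\rangle$. So almost all conjectures are correct and, as $h$ is one-one, $h(d,f{\restriction}k^*)$ is the unique conjecture which occurs infinitely often. ∎

If finitely many inconsistent conjectures are tolerated, the same strategy applies to every behaviourally correctly learnable class. This is Theorem 21 of [3].

**Theorem 5.** *If a class of recursive functions has a behaviourally correct learner, then it has an essentially class consistent partial learner.*

**Proof.** Let $M$ be the given learner. Choose a one-one recursive $g$ such that $g(\sigma)$ is an index of the partial function $p$ which begins with $\sigma$ and continues by the recursion $p(x)=\varphi_{M(p\restriction x)}(x)$.

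On reading $f{\restriction}n$, the new learner lists the least $x<n$ not listed before with $\varphi_{M(f\restriction x),n}(x)\downarrow=f(x)$, if there is one. Call the listed numbers $x_0,x_1,\ldots$ and put $G_t=\{x_0,\ldots,x_t\}$. When $x_t$ is listed, the learner conjectures $g(f{\restriction}k_t)$, with $k_t$ as in Lemma 3. At all other times it repeats its previous conjecture, initially $0$.

Let $f$ be in the class. The union $G=\{x:\varphi_{M(f\restriction x)}(x)\downarrow=f(x)\}$ of the $G_t$ is cofinite, and $x_t\to\infty$. For each $u$, the $t\ge u$ with the least $x_t$ satisfies $G\cap[0,x_t)\subseteq G_t$. So Lemma 3 applies. By induction on the argument, $g(f{\restriction}k)$ computes $f$ whenever $k\ge k^*$. Thus almost all conjectures are correct, and therefore consistent, and $g(f{\restriction}k^*)$ is the unique one which occurs infinitely often. ∎

## 6 Conclusion

The separation of behaviourally correct from confident partial learning, together with its high$_2$ lower bound, comes down to two observations. Any index of a total extension of $\psi_d$ bounds the complement of $W_d$. By compactness, the double jump of a confident learner finds a conjecture which recurs on some extension of $\psi_d$. Neither observation depends on how the r.e. sets are enumerated, which is why one construction also covers class consistent partial learning.
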